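# Emergence of Conjugate Gradients in Ensembles of Random Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A vote of untrained perceptrons, weighted by their losses, can classify well even though every voter is close to chance. We determine how much training such an ensemble can replace, for Gaussian data in dimension $d$ with any covariance of bounded condition number. If the number $n$ of perceptrons satisfies $d^{2j-1}\ll n\ll d^{2j+1}$, the best rule that sees only their losses and predictions has asymptotically the error of **exactly $j$ steps of the conjugate gradient method**. This optimum is attained by combining $j$ Gibbs ensembles at different temperatures. A single temperature, or any weight that decreases with the loss, cannot go beyond the first step until $n$ is exponential in $d$. The best such weight performs as ridge regression, with a penalty $1/t$ fixed by the teacher-independent equation $\det(I+t\Sigma)=n^2$. Underlying these results is an identity valid in every dimension: the vote of all random perceptrons below a given loss is exactly a ridge classifier.

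## 1 Introduction

A neural network begins as a random object and acquires structure through a sequence of updates, each of which waits for the previous one. Drawing random networks, by contrast, can be done entirely in parallel. It is natural to ask how far a large population of random networks can substitute for training time.

Muscarnera, Loreti, Todeschini, Fumagalli and Regazzoni [1] proposed a minimal model for this question. One draws Gaussian perceptrons $h_i(x)=\operatorname{sign}(w_i^Tx)$, evaluates their classification losses $L_i$, and predicts with

$$\hat y(x)=\operatorname{sign}\Big(\sum_{i=1}^n\alpha(L_i)\,h_i(x)\Big),\qquad \alpha(L)=e^{-\beta L}.\tag{1}$$

On isotropic Gaussian data they found that this vote approaches the teacher, and an approximate calculation gave them the optimal inverse temperature $\pi\sqrt{d-2}$. Their experiments on MNIST suggested that the phenomenon extends to correlated data, where it might provide a parallel alternative to training.

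Isotropic data cannot test this proposal, because there one gradient step on the square loss already points at the teacher. Iteration becomes necessary when the inputs are correlated. Our question is therefore the following: *how many iterations of training are $n$ independent random perceptrons worth, if each reports only its loss and its prediction?*

We find an exact exchange rate. The first conjugate gradient step costs about $d$ perceptrons, and each further step costs a factor $d^2$. No aggregation rule does better. The Gibbs weight in (1) realizes only the first step at any subexponential size. Yet the same architecture, with a signed combination of a constant number of Gibbs weights, reaches any fixed accuracy at polynomial size.

Section 2 reviews related work. Section 3 states the results, first for infinite ensembles and then for finite ones. Section 4 evaluates them on an example and in the worst case, and Section 5 gives a physical reading. The proofs are in the appendices.

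## 2 Related work

The closest work is [1], from which we take the model, the use of population losses, and the idea of merging the ensemble into one perceptron. Its analysis concerns isotropic data and a single temperature. Gibbs measures whose energy is the population loss appear in the high-temperature theory of learning [2]. The exhaustion of low-energy states in a finite random population is familiar from the random energy model [3].

Ridge regression is known to arise from ensembles of *trained* least-squares predictors [4], and kernel ridge regression is a Gaussian-process posterior mean under a Gaussian likelihood [5]. Our members are untrained and are selected by a hard threshold on the loss. Learning curves with plateaus between powers of $d$ are known for random features with a trained output layer [6]. There, each plateau adds a degree in the input. Here it adds a degree in the covariance matrix, that is, a step of the method of Hestenes and Stiefel [7].

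Our constructions share ideas with negative recombination weights in evolution strategies [8], Richardson extrapolation of regularized estimators [9], and analytic continuation from high temperature [10]. Lower bounds for non-interactive learning of halfspaces [11, 12] allow arbitrary queries but use specially constructed distributions. They do not cover Gaussian data, whose covariance can simply be queried in that model.

## 3 Training-free classification of correlated Gaussian data

Let the inputs have law $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, let the labels come from a teacher $w_*$, and let the members $w_i\sim\mathcal N(0,I)$ be independent. We whiten the input and put $v_i=\Sigma^{1/2}w_i$. The model becomes

$$x\sim\mathcal N(0,I_d),\qquad y=\operatorname{sign}(e\cdot x),\qquad v_i\sim\mathcal N(0,S),\qquad h_i(x)=\operatorname{sign}(v_i\cdot x),$$

where $S=\Sigma$ and $e$ is the unit vector along $\Sigma^{1/2}w_*$. The population loss of a member is

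$$L_i=\frac1\pi\arccos\rho_i,\qquad \rho_i=\frac{e\cdot v_i}{|v_i|}.$$

We compare the ensemble with two trained classifiers, both based on the square loss $\mathbb E(y-w^Tx)^2$ in the original coordinates.

**Ridge regression** adds the penalty $|w|^2/t$. In whitened coordinates its solution points along $C_te$, where

$$C_t=S(I+tS)^{-1}.$$

We write $\mathsf R(t)$ for the error of $\operatorname{sign}(C_te\cdot x)$, for $t\ge0$.

**Conjugate gradients**, started at zero, minimize the square loss after $j$ steps over the Krylov space

$$\mathcal K_j=\operatorname{span}(Se,\dots,S^je).$$

If $P_j$ is the orthogonal projection onto $\mathcal K_j$, the iterate points along $P_je$, and its error is $\mathsf{CG}_j=\pi^{-1}\arccos|P_je|$. In particular, $\mathsf{CG}_0=1/2$ and $\mathsf{CG}_1=\mathsf R(0)$.

Consider first an infinite ensemble in which only members with $\rho>\theta$ vote. The function

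$$\eta(t)=t\,e^TC_te$$

increases from $0$ to $1$, so each $\theta\in(0,1)$ determines a unique $t$ with $\eta(t)=\theta^2$.

**Theorem 1 (selection is ridge regression).** *For every $d$, $S$, $e$ and $\theta$, the vector $\mathbb E[v\,1_{\rho>\theta}]$ is a positive multiple of $C_te$. Moreover, whenever $C_te\cdot x\neq0$,*

$$\operatorname{sign}\mathbb E\big[1_{\rho>\theta}\,h(x)\big]=\operatorname{sign}(C_te\cdot x).$$

The identity extends to arbitrary datasets and to members drawn from any centered Gaussian process, such as an infinitely wide random network. In that setting, let $\rho$ be the cosine between a member's real outputs and the label vector. If the Gram matrix is invertible, the selected vote is exactly the kernel ridge classifier. Appendix A proves both versions.

We now turn to finite ensembles. Fix $\kappa\ge1$, and consider any sequence of instances $(S,e)$ with $d\to\infty$ and with the spectrum of $S$ in $[1,\kappa]$. Since the scale of $S$ is irrelevant, this only bounds the condition number. The notation $a\ll b$ means $a/b\to0$.

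A **rule** is any measurable, possibly randomized, map

$$\big(L_1,h_1(x),\dots,L_n,h_n(x)\big)\longmapsto\hat y\in\{-1,1\}.$$

It may be designed with full knowledge of $S$ and $e$. Its error is $\mathbb P(\hat y\ne y)$, averaged over the members and the test input. We also define Gibbs scores at multiples of the inverse temperature $\pi\sqrt d$:

$$F_l(x)=\frac1n\sum_{i=1}^n e^{\,l\pi\sqrt d\,(1/2-L_i)}\,h_i(x),\qquad l=1,2,\dots\tag{2}$$

**Theorem 2 (ensemble size and training time).** *Fix an integer $j\ge0$.*

*(a) If $n\ll d^{2j+1}$, every rule has error at least $\mathsf{CG}_j-o(1)$.*

*(b) If $j\ge1$ and $n\gg d^{2j-1}$, there is a polynomial $Q$, of degree bounded in terms of $j$, such that $\operatorname{sign}Q(F_1,\dots,F_j)$ has error at most $\mathsf{CG}_j+o(1)$.*

*(c) For every $\varepsilon\in(0,1/2)$ there is $J=J(\varepsilon,\kappa)$ such that, if $n\gg d^{2J-1}$, a weighted vote of the form (1), with*

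$$\alpha(L)=\sum_{l=1}^Jc_l\,e^{-l\pi\sqrt d\,L}$$

*for suitable real $c_l$, has error at most $\varepsilon+o(1)$.*

The coefficients in (b) and (c) depend on the instance, but their number does not depend on $d$ or $n$. The candidate readouts therefore form a class of bounded VC dimension. Minimizing the error on fresh examples, whose number may diverge arbitrarily slowly, achieves the same bounds without knowledge of $S$ or $e$. If the perceptrons are merged in parameter space, a linear combination of $j$ temperatures already attains $\mathsf{CG}_j$ (Appendix F).

Weights that simply favor better members behave very differently.

**Theorem 3 (monotone weights).** *Let $n\le e^{Ad}$ for a fixed $A$, and define $t_n\ge0$ by*

$$\det(I+t_nS)=n^2.$$

*Every vote of the form (1) with a nonincreasing function $\alpha$, which may depend on the instance and on $n$, has error at least $\mathsf R(t_n)-o(1)$. If $n\gg d$, a vote with $\alpha(L)=1_{L<\ell}$ attains $\mathsf R(t_n)+o(1)$ for a suitable $\ell$.*

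The lower bound covers the Gibbs vote at every temperature. Since $t_n\le n^{2/d}-1$, a Gibbs ensemble of size $e^{o(d)}$ cannot asymptotically improve on one gradient step.

## 4 A two-level spectrum and the worst case

Let $S$ have only the eigenvalues $1$ and $100$. Let the squared projections of $e$ on the two eigenspaces be $100/101$ and $1/101$, respectively. Then

$$\mathsf{CG}_1=\frac1\pi\arcsin\frac{99}{101}>0.43,\qquad \mathsf{CG}_2=0.$$

For large $d$, every Gibbs vote of subexponential size misclassifies more than 43% of the inputs, however its temperature is tuned. With $n\gg d^3$, a readout of two temperatures has vanishing error. With $n\ll d^3$, no rule gets below 43%.

The worst case also has a closed form. Let $T_j$ be the Chebyshev polynomial of degree $j$.

**Corollary 4.** *Let $\kappa>1$, $j\ge1$ and $d^{2j-1}\ll n\ll d^{2j+1}$. The optimal error, maximized over instances with condition number at most $\kappa$, tends to*

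$$\frac1\pi\arcsin\frac1{T_j\big(\frac{\kappa+1}{\kappa-1}\big)}.$$

*Proof.* Theorem 2 holds along every sequence of instances, and hence uniformly. Define the spectral measure $\nu$ by $\int f\,d\nu=e^Tf(S)e$. Then

$$\sin^2(\pi\,\mathsf{CG}_j)=\min_{\deg f\le j,\ f(0)=1}\int f^2\,d\nu.\tag{3}$$

By the minimax theorem, the maximum of (3) over probability measures on $[1,\kappa]$ is $\min_f\max_{[1,\kappa]}f^2$. Chebyshev's extremal property evaluates this as $T_j(\frac{\kappa+1}{\kappa-1})^{-2}$. Only $2j$ moments matter, so some maximizer has at most $2j+1$ atoms and is realized for all large $d$. ∎

For large $\kappa$ and small $\varepsilon$, the exponent of $d$ needed to reach error $\varepsilon$ is thus approximately $\sqrt\kappa\log(1/\varepsilon)$.

## 5 Physical interpretation, future work and conclusion

Theorem 1 identifies the energy levels of the ensemble with the ridge path. The fraction of members below the level indexed by $t$ is, to exponential order, $\det(I+tS)^{-1/2}$. A monotone vote can use a level only if some members occupy it, which explains Theorem 3. In this sense universality does extend to correlated data: the accessible ridge penalty is independent of the teacher.

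Signed weights work differently. They measure the coefficients of a high-temperature expansion, and these determine the path even at levels that no member reaches. Successive coefficients reveal successive Krylov directions. Each signal is smaller than the previous one by a factor $d$, so detecting it takes $d^2$ times as many members.

The results also explain the effect of injecting covariance into the initialization, as proposed in [1]. Drawing $w_i\sim\mathcal N(0,\Gamma)$ replaces $S$ by $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and so acts exactly as a preconditioner.

Theorems 2 and 3 assume Gaussian inputs, bounded condition number and population losses. We have not treated the transition windows $n\asymp d^{2j-1}$. Nor have we shown that a Gibbs weight attains the bound of Theorem 3 at exponential sizes. These questions, and the extension of the exchange rate to power-law spectra and deep members, are left open.

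## Appendix A. The infinite ensemble: proof of Theorem 1

Put $m=C_te$. Then $(S^{-1}+tI)m=e$ and $e\cdot m=\theta^2/t$. The bilinear form

$$\mathcal Q(v,v')=(e\cdot v)(e\cdot v')-\theta^2\,v\cdot v'$$

satisfies

$$\mathcal Q(m,v)=\frac{\theta^2}{t}(e-tm)\cdot v=\frac{\theta^2}{t}\,m^TS^{-1}v.$$

Write $v=\gamma m+v^\perp$ with $m^TS^{-1}v^\perp=0$. The centered Gaussian variables $\gamma$ and $v^\perp$ are independent, and

$$\mathcal Q(v,v)=\gamma^2\mathcal Q(m,m)+\mathcal Q(v^\perp,v^\perp),\qquad\mathcal Q(m,m)>0.$$

Since $\mathcal Q$ is negative definite on $e^\perp$, it cannot be positive definite on a plane. Hence $\mathcal Q(v^\perp,v^\perp)\le0$, and $\gamma\neq0$ whenever $\mathcal Q(v,v)>0$.

The set $\{\mathcal Q(v,v)>0\}$ consists of the convex cone $\{\rho>\theta\}$, which contains $m$, and its negative. Therefore

$$\{\rho>\theta\}=\{\mathcal Q(v,v)>0,\ \gamma>0\}.$$

This event and the law of $v$ are both invariant under $v^\perp\mapsto-v^\perp$. That proves the claim about the mean vector. It also lets us replace $h(x)$ in the expectation by

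$$\tfrac12\operatorname{sign}(\gamma m\cdot x+v^\perp\cdot x)+\tfrac12\operatorname{sign}(\gamma m\cdot x-v^\perp\cdot x).$$

On the event, this is either zero or $\operatorname{sign}(m\cdot x)$, and the latter occurs with positive probability. ∎

Because $m$ lies in the cone, we also have

$$\mathsf R(t)\le\pi^{-1}\arccos\theta.\tag{4}$$

For a Gaussian process $f$, let $v$ be its vector of values on the dataset, $S$ the Gram matrix, and $e$ the normalized label vector. Let $k_x=\mathbb E[f(x)v]$. Then $f(x)=\gamma\,k_x^TS^{-1}m+f^\perp$, where $(v^\perp,f^\perp)$ is centered Gaussian and independent of $\gamma$. Reflecting this pair shows that the vote has the sign of $k_x^T(I+tS)^{-1}e$, which is the kernel ridge classifier.

## Appendix B. Analytical model for a member of given loss

Let $p$ be the density of $\rho$, and define

$$M(\theta,x)=\mathbb E[1_{\rho>\theta}\,h(x)],\qquad\mu(\theta,x)=\mathbb E[h(x)\mid\rho=\theta].$$

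By the symmetry $v\mapsto-v$, the density $p$ is even and $\mu$ is odd in $\theta$. Write $v=S^{1/2}w$ with $w$ standard Gaussian. Then $|w|\le|v|\le\sqrt\kappa|w|$, and $|w|$ is independent of $\rho$. Concentration on the sphere gives

$$\mathbb P(|\rho|>\theta)\le2e^{-d\theta^2/(2\kappa)}.\tag{5}$$

Below, positive constants $c,C$ and implied constants may depend on the fixed parameters, but never on $d$ or on the instance. Estimates are for large $d$. Dot products are extended bilinearly to complex vectors.

**Parametrization by $\eta$.** Let $t(\eta)$ be the inverse of $\eta(t)$. With $t=t(\eta)$, and with primes denoting derivatives in $\eta$, set

$$q=e^TC_te,\qquad\tau=\frac{\operatorname{tr}C_t}{d},\qquad Z=\det(I+tS)^{-1/2},$$

$$b=\frac{C_te}{\sqrt{q\tau}},\qquad B=2Zq\,t',\qquad\lambda=-\frac{B'}{d\,B}.$$

Fix $\bar\eta\in(0,1)$. On $[0,\bar\eta]$ we have $t\le\bar\eta/(1-\bar\eta)$. As functions of $t$, the quantities $q$, $\tau$ and $d\eta/dt$ are uniformly bounded and holomorphic near this real range, and bounded below on it.

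The inverse function theorem therefore gives a neighborhood

$$U=\{\eta\in\mathbb C:\operatorname{dist}(\eta,[0,\bar\eta])<c\},$$

depending only on $\kappa$ and $\bar\eta$, with the following properties on a fixed enlargement of $U$:

- The functions $t,q,\tau,t',b$ are holomorphic and bounded.
- The real parts of $q,\tau,t'$ are bounded below by a positive constant.
- The value $t$ stays within $1/(4\kappa)$ of $[0,\infty)$.

Since $\partial_t\log Z=-d\tau/2$ and $t'(0)=1/q(0)$,

$$\lambda=\tfrac12\tau t'+O(1/d),\qquad B(\eta)=2\exp\Big(-d\int_0^\eta\lambda\Big).\tag{6}$$

On $[0,\bar\eta]$ it follows that $\lambda\asymp1$, $B\asymp Z$ and $b\cdot e\asymp1$.

**Typical inputs.** Let $R_\zeta=(\zeta I-S)^{-1}$. Integrating over the circle with diameter $[\frac12,\kappa+\frac12]$, put

$$D(x)=\oint\Big(|e^TR_\zeta x|+d^{-1/2}\,|x^TR_\zeta x-\operatorname{tr}R_\zeta|\Big)\,|d\zeta|.$$

Gaussian second moments give $\mathbb ED(x)\le C$, so $\mathbb P(D(x)>K)\le C/K$. The same holds after removing from $x$ its projection on a subspace of bounded dimension. Define the open set

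$$\mathcal X_K=\{x_0+\xi:\ x_0\in\mathbb R^d,\ D(x_0)\le K,\ \xi\in\mathbb C^d,\ |\xi|<K\}.$$

Cauchy's formula gives $|x_0|^2=d+O(\sqrt d)$, so $D$ is bounded on $\mathcal X_K$. Applying that formula to $\zeta/(1+t\zeta)$ gives $e^TC_tx=O(1)$ and $x^TC_tx=d\tau+O(\sqrt d)$. Consequently, on the enlargement of $U$ and for $x\in\mathcal X_K$,

$$r(\eta,x):=\frac{e^TC_tx}{\sqrt{q\;x^TC_tx}}=\frac{b(\eta)\cdot x}{\sqrt d}+O(1/d).\tag{7}$$

For real $x\in\mathcal X_K$, the bound $|r|\le C/\sqrt d$ holds for all $\eta\in[0,1)$. Indeed, $(1+t)\zeta/(1+t\zeta)$ is bounded on the circle uniformly in $t\ge0$, and $(1+t)C_t\succeq I$.

**Lemma 5.** *Define*

$$G_0(\eta,x)=\int_0^{b(\eta)\cdot x}e^{-\eta\lambda(\eta)\omega^2}\,d\omega.$$

*There are holomorphic functions $H$ and $G$ on $U\times\mathcal X_K$, both equal to $G_0+O(d^{-1/2})$, such that for real $x\in\mathcal X_K$, $\theta\ge0$ and $\eta=\theta^2\le\bar\eta$,*

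$$M(\theta,x)=\frac{B\,H(\eta,x)}{2\pi\sqrt d},\qquad\mu(\theta,x)\,p(\theta)=\frac{\theta\sqrt d\,\lambda B}{\pi}\,G(\eta,x).\tag{8}$$

*Moreover, $\mathbb P(\rho>\theta)\le CB$, and*

$$\mu(\theta,x)=\Lambda(\theta)\,G(\theta^2,x),\qquad0\le\Lambda(\theta)\le C\theta,\tag{9}$$

*where $\Lambda$ does not depend on $x$.*

*Proof.* **Step 1: exact formulas.** For odd $k$,

$$|v|^{-k}=\frac1{2^{k/2}\Gamma(k/2)}\int_0^\infty t^{k/2-1}e^{-t|v|^2/2}\,dt,\qquad\frac{k!!}{2^{k/2}\Gamma(k/2)}=\frac k{\sqrt{2\pi}}.$$

Multiplying the law of $v$ by $e^{-t|v|^2/2}$ gives $Z$ times $\mathcal N(0,C_t)$. Under the latter law, $e\cdot v$ has variance $q$ and correlation $r$ with $x\cdot v$.

For standard Gaussians $X,Y$ of correlation $r$, Gaussian integration by parts (Price's formula [13]) gives

$$\frac{d}{dr}\mathbb E[X^k\operatorname{sign}Y]=k\sqrt{2/\pi}\;\mathbb E[X^{k-1}\mid Y=0]=k!!\sqrt{2/\pi}\,(1-r^2)^{(k-1)/2}.$$

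Integrate from correlation zero, writing the correlation as $\sin\phi$. For $g(\rho)=\rho^k$, using $tq=\eta$, we obtain

$$\mathbb E[g(\rho)h(x)]=\frac1\pi\int_0^\infty Z\int_0^{\arcsin r}\sqrt\eta\cos\phi\;g'(\sqrt\eta\cos\phi)\,d\phi\,\frac{dt}t.$$

Using $\mathbb EX^{k+1}=k!!$ instead gives

$$\mathbb E[g(\rho)\,e\cdot v]=\frac1{\sqrt{2\pi}}\int_0^\infty Z\sqrt{q\eta}\;g'(\sqrt\eta)\,\frac{dt}t.$$

Since $\int Z\sqrt\eta\,dt/t<\infty$, polynomial approximation extends both identities to all odd $g\in C^1[-1,1]$.

By symmetry, the two left sides equal $2\int_0^1g'(\theta)M(\theta,x)\,d\theta$ and $2\int_0^1g'(\theta)\,\mathbb E[e\cdot v\,1_{\rho>\theta}]\,d\theta$. On the right, substitute $\theta=\sqrt\eta\cos\phi$ in the first identity and $\theta=\sqrt\eta$ in the second. In each case $Z\,dt/t=B\,d\theta/\theta$. As $g'$ is arbitrary,

$$M(\theta,x)=\frac1{2\pi}\int B(\theta^2/\cos^2\phi)\,\chi(\phi)\,d\phi,\tag{10}$$

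$$\mathbb E[e\cdot v\,1_{\rho>\theta}]=\frac{B(\theta^2)\sqrt{q(\theta^2)}}{2\sqrt{2\pi}}.\tag{11}$$

In (10), the integral runs over $|\phi|<\arccos\theta$. The function $\chi(\phi)$ equals $\operatorname{sign}\phi$ when $\phi$ lies between $0$ and $\arcsin r(\theta^2/\cos^2\phi,x)$, and vanishes otherwise.

**Step 2: expansion.** Put $\eta=\theta^2$ and $\phi=\omega/\sqrt d$. The bound on $r$ shows that only bounded $\omega$ contribute to (10). By (7) and Cauchy's estimate, on a sufficiently large fixed disc the map

$$\omega\longmapsto\sqrt d\,\arcsin r\big(\eta/\cos^2(\omega/\sqrt d),\,x\big)$$

equals $b(\eta)\cdot x+O(d^{-1/2})$ and has derivative $O(1/d)$. It therefore has a unique fixed point $\omega_*=b(\eta)\cdot x+O(d^{-1/2})$, which is holomorphic in $(\eta,x)$.

For real parameters, $\chi$ is the signed indicator of the interval from $0$ to $\omega_*$. The first identity in (8) thus holds with

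$$H(\eta,x)=\int_0^{\omega_*}\frac{B(\eta/\cos^2(\omega/\sqrt d))}{B(\eta)}\,d\omega.$$

By (6), the integrand is $e^{-\eta\lambda\omega^2}+O(1/d)$. Hence $H=G_0+O(d^{-1/2})$ on a fixed enlargement of $U$, and $H'=O(1)$ on $U$. Differentiating and using $\mu p=-\partial_\theta M$ gives the second identity in (8), with $G=H-H'/(d\lambda)$.

**Step 3: normalization.** Differentiating (11) gives

$$\mathbb E[e\cdot v\mid\rho=\theta]\,p(\theta)\asymp\theta\,d\,B.$$

The conditional expectation is $\theta\,\mathbb E[|v|\mid\rho=\theta]\asymp\theta\sqrt d$, because $|w|$ is independent of $\rho$. Thus $p\asymp\sqrt d\,B$, which proves (9).

The left side of (11) is at least $c\theta\sqrt d\,\mathbb P(\rho>\theta)$. This gives the tail bound for $\theta\ge d^{-1/2}$. For smaller $\theta$ it follows from $B\ge c$. ∎

## Appendix C. The limit of every rule: proof of Theorem 2(a)

**Taylor coefficients.** Let $\Phi(x)=(\varphi_0,\dots,\varphi_{j-1})$ be the first $j$ Taylor coefficients of $G(\cdot,x)$ at zero. Write $b(\eta)=\sum_ib_i\eta^i$. Since $C_te=\sum_m(-t)^mS^{m+1}e$,

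$$b_i=\sum_{m\le i}c_{im}S^{m+1}e,$$

with bounded coefficients and $|c_{ii}|=t'(0)^i/\sqrt{q(0)\tau(0)}\ge c$. Also,

$$G_0=\sum_{m\ge0}\frac{(-\eta\lambda)^m\,(b\cdot x)^{2m+1}}{m!\,(2m+1)}.$$

The coefficient of $\eta^i$ in $G_0$ is therefore $b_i\cdot x$ plus a polynomial in $b_0\cdot x,\dots,b_{i-1}\cdot x$.

Inverting these two triangular systems gives a polynomial bijection $\Pi$ of $\mathbb R^j$, with bounded coefficients and degree bounded in terms of $j$. By Lemma 5 and Cauchy's estimate,

$$\Pi(\Phi(x))=(Se\cdot x,\dots,S^je\cdot x)+O(d^{-1/2})\qquad\text{on }\mathcal X_K.\tag{12}$$

**Reduction to regular sequences.** For parts (a) and (b), we may pass to a subsequence along which the spectral measures in (3) converge weakly. If the limit has at least $j$ support points, the Gram matrix of $Se,\dots,S^je$ has a positive definite limit. We call such a sequence *regular*.

Otherwise the limit has $j'<j$ support points, and the sequence is regular for $j'$. A polynomial vanishing at these points shows, through (3), that $\mathsf{CG}_{j'}\to0$. Then (a) is trivial and (b) follows from the case $j'$. We may therefore assume regularity.

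**A rule sees only $\Phi(x)$.** Fix a real $x\in\mathcal X_K$ and condition on the losses. The predictions are independent signs with means $\mu(\rho_i,x)$. By (5),

$$\mathbb E\sum_i\rho_i^{4j+2}\le Cnd^{-2j-1}\to0.\tag{13}$$

In particular, $\max_i|\rho_i|\to0$ in probability.

In (9), replace $G$ by its Taylor polynomial of degree less than $j$. Extend the resulting means oddly in $\theta$, clip them to $[-1,1]$, and set them to zero for $\theta^2>\bar\eta$. With probability tending to one, all old and new means lie in $[-\frac12,\frac12]$, and the $i$-th changes by at most $C|\rho_i|^{2j+1}$.

On this event, the relative entropy between the two product laws is at most $C\sum_i\rho_i^{4j+2}$. By (13) and Pinsker's inequality, the joint laws of losses and predictions differ by $o(1)$ in total variation, uniformly in $x$. The modified law depends on $x$ only through $\Phi(x)$.

Thus, up to $o(1)$, the rule is a randomized function of $\Phi(x)$ on $\mathcal X_K$. For $j=0$, letting $K\to\infty$ finishes the proof.

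**$\Phi(x)$ is no more useful than $P_jx$.** Let $\Psi(x)\in\mathcal K_j$ be the vector whose inner products with $Se,\dots,S^je$ are $\Pi(\Phi(x))$. It determines $\Phi(x)$. By regularity and (12), $\Psi(x)-P_jx$ is holomorphic and $O(d^{-1/2})$ on $\mathcal X_K$. Set $\Psi=0$ elsewhere.

Write $x=a+x'$ with $a=P_jx$, so that $a$ and $x'$ are independent. The conditions $D(x')\le K$ and $|a|\le K/2$ fail with probability at most $\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$.

For fixed $x'$ with $D(x')\le K$, Cauchy's estimate shows that $a\mapsto\Psi(a+x')$ is within $O(d^{-1/2})$ of the identity in $C^1$ on the ball $|a|\le K/2$. It is therefore injective there, with Jacobian $1+o(1)$. A change of variables shows that $(\Psi,x')$ and $(a,x')$ are within $O(\epsilon_K)+o(1)$ in total variation.

On the same event, $y=\operatorname{sign}(e\cdot(\Psi+x'))$ unless $|e\cdot x|=O(d^{-1/2})$. Hence $(\Psi,y)$ and $(P_jx,y)$ are also within $O(\epsilon_K)+o(1)$ in total variation.

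The best predictor of $y$ from $P_jx$ is $\operatorname{sign}(P_je\cdot x)$, whose error is $\mathsf{CG}_j$. Let $d\to\infty$, and then $K\to\infty$. ∎

## Appendix D. Analytical construction of the optimal rule

We first show that the Gibbs scores determine $\Phi(x)$ linearly. The weight in (2) is $g_l(\rho)=\exp(l\sqrt d\arcsin\rho)$. By (5), $\mathbb Eg_l^2\le C$, so $\operatorname{Var}F_l(x)\le C/n$ for each $x$. The contribution of $\rho^2>\bar\eta$ to the mean is $O(e^{-cd})$. By symmetry,

$$\mathbb EF_l(x)=2\int_0^{\sqrt{\bar\eta}}\sinh(l\sqrt d\arcsin\theta)\,\mu(\theta,x)\,p(\theta)\,d\theta+O(e^{-cd}).$$

Insert (8), expand $G$, and substitute $\theta=z/\sqrt d$. Since $B(z^2/d)\le2e^{-cz^2}$, for real $x\in\mathcal X_K$ we get

$$\sqrt d\;\mathbb EF_l(x)=\sum_{i=0}^{j-1}W_{li}\,d^{-i}\varphi_i(x)+O(d^{-j}),\tag{14}$$

where

$$W_{li}=\frac2\pi\int_0^{\sqrt{d\bar\eta}}\sinh\!\big(l\sqrt d\arcsin(z/\sqrt d)\big)\,z^{2i+1}\,(\lambda B)(z^2/d)\,dz.$$

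The matrix $W$ does not depend on $x$. With $\lambda_0=\lambda(0)\asymp1$, equation (6) gives

$$W_{li}=\frac{2\lambda_0}\pi\int_{\mathbb R}z^{2i+1}e^{lz-\lambda_0z^2}\,dz+o(1).$$

The integral is $e^{l^2/(4\lambda_0)}$ times an odd polynomial in $l$ of degree exactly $2i+1$. For $1\le l\le j$ and $0\le i<j$, row scalings and triangular column operations reduce the main term to a Vandermonde matrix in $l^2$. Since $\lambda_0$ stays in a compact interval, $W^{-1}$ is bounded.

Define $\hat\varphi_i=d^{\,i+1/2}(W^{-1}F)_i$, where $F=(F_1,\dots,F_j)$. By (14),

$$\big(\mathbb E|\hat\varphi_i-\varphi_i(x)|^2\big)^{1/2}\le C\big(d^{\,i-j}+d^{\,i+1/2}n^{-1/2}\big).\tag{15}$$

When $n\gg d^{2j-1}$, this tends to zero for every $i<j$.

**Proof of Theorem 2(b).** By regularity, $P_je=\sum_{m=1}^ja_mS^me$ with bounded coefficients. By (12) and (15), and since $K$ is arbitrary,

$$Q(F):=\sum_{m=1}^ja_m\,\Pi(\hat\varphi)_m$$

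differs from $P_je\cdot x$ by a quantity tending to zero in probability. Also $|P_je|\ge|P_1e|\ge1/\kappa$. The two signs therefore agree with probability tending to one. ∎

**Proof of Theorem 2(c).** Take $\bar\eta=\cos^2(\pi\varepsilon/2)$. The sign of $G_0(\bar\eta,x)$ is a ridge classifier, whose error is at most $\varepsilon/2$ by (4). Since $|b(\bar\eta)|\ge c$, we can choose $K$ and $\gamma>0$, depending only on $\varepsilon$ and $\kappa$, so that

$$x\in\mathcal X_K\quad\text{and}\quad|G_0(\bar\eta,x)|\ge\gamma$$

hold with probability at least $1-\varepsilon/2$.

Let $\psi$ map the unit disc conformally onto $U$, with $\psi(0)=0$ and $\psi'(0)>0$. It is real on the real axis, and $z_1=\psi^{-1}(\bar\eta)$ lies in $(0,1)$.

For $x\in\mathcal X_K$, the function $G(\psi(z),x)$ is bounded by a constant $C$ on the disc. Its Taylor polynomial of degree less than $J$, evaluated at $z_1$, therefore differs from $G(\bar\eta,x)$ by at most $Cz_1^J/(1-z_1)$. Choose $J$ so that this is less than $\gamma/2$.

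That polynomial value is a fixed real linear combination of $\varphi_0,\dots,\varphi_{J-1}$. By (15), which does not require regularity, a linear combination of $F_1,\dots,F_J$ estimates it consistently. The sign of this combination is the required vote. ∎

These constructions tolerate small errors in the losses. Changing each loss by at most $d^{-j-1}$ changes each score by $O(d^{-j-1/2})$ in mean, and each $\hat\varphi_i$ by $O(1/d)$. For polynomial $n$, Hoeffding's inequality then shows that polynomially many examples suffice to evaluate the losses.

## Appendix E. Monotone weights: proof of Theorem 3

Fix $\delta\in(0,1)$. Since $t_n\le e^{2A}$, one value of $\bar\eta$ covers all $t\le t_n+\delta$. On this range the direction of $C_te$, and hence $\mathsf R(t)$, is uniformly Lipschitz in $t$. In this appendix we regard $Z$ as a function of $t$. We have $nZ(t_n)=1$ and $\partial_t\log Z\asymp-d$.

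**Lower bound.** Put $T=t_n+\delta$. By Lemma 5,

$$\mathbb P\big(\max_i\rho_i^2>\eta(T)\big)\le CnZ(T)\le Ce^{-c\delta d}.$$

Regard the weight as a nondecreasing function $g(\rho)$, and put $\tilde h_i=\operatorname{sign}(\rho_i)h_i$. Splitting $g$ into odd and even parts gives

$$g(\rho_i)h_i=g_{\rm odd}(|\rho_i|)\,\tilde h_i+g_{\rm even}(|\rho_i|)\,h_i,\qquad g_{\rm odd}(|\rho_i|)\ge0.$$

For fixed $x\ne0$, the symmetry $v_i\mapsto-v_i$ shows that $h_i$ is a fair sign independent of $(|\rho_i|,\tilde h_i)$. Condition on values $|\rho_i|\le\sqrt{\eta(T)}$. The $\tilde h_i$ are then independent with means $\mu(|\rho_i|,x)$. The expected output $Y(x)$ of the vote is a fixed function of these means, nondecreasing in each.

Define $Y_0(x)$ by replacing each mean with $\Lambda(|\rho_i|)G_0(\rho_i^2,x)$, clipped to $[-1,1]$. For real $x\in\mathcal X_K$ and $|s|\le1$, we have $\partial_sG_0(\eta,x+se)\ge c$. Lemma 5 therefore gives, with $s=Cd^{-1/2}$,

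$$Y_0(x-se)\le Y(x)\le Y_0(x+se).$$

Use the upper bound where $y=1$ and the lower bound where $y=-1$. A shift by $se$ changes the Gaussian law by $O(s)$ in total variation, and changes $y$ with probability $O(s)$. Thus

$$\mathbb E[yY]\le\mathbb E[yY_0]+o(1)+O(1/K).\tag{16}$$

Let $m=C_Te/|C_Te|$ and $\xi=e-(e\cdot m)m$. If $\xi=0$, then $\mathsf R(T)=0$ and there is nothing to prove. Otherwise we claim that $\xi\cdot C_te\le0$ for all $t\le T$.

To see this, put $f_t(u)=u/(1+tu)$. The inner product has the sign of

$$\int f_t\,d\nu\int f_T^2\,d\nu-\int f_T\,d\nu\int f_tf_T\,d\nu.$$

Up to a positive factor, this is the covariance of $f_t/f_T$ and $1/f_T$ under the probability measure proportional to $f_T^2\,d\nu$. The first function is nondecreasing and the second is decreasing, so the covariance is nonpositive.

Now $Y_0$ is a nondecreasing function of the numbers $b(\rho_i^2)\cdot x$. By the claim, it is nonincreasing in the direction $\xi$. The label $y$ depends only on $m\cdot x$ and $\xi\cdot x$, and is nondecreasing in the latter. Average over the remaining coordinates and apply the same covariance inequality to $\xi\cdot x$. This gives

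$$\mathbb E[yY_0\mid m\cdot x]\le\mathbb E[y\mid m\cdot x]\;\mathbb E[Y_0\mid m\cdot x]\le\big|\mathbb E[y\mid m\cdot x]\big|.$$

The right side has expectation $1-2\mathsf R(T)$. Together with (16), this proves the lower bound on letting $d\to\infty$, then $K\to\infty$, and then $\delta\to0$.

**Upper bound.** Take $t=\max(t_n-\delta,0)$ and $\theta^2=\eta(t)$. Then

$$nB\asymp nZ(t)\ge\min(n,e^{c\delta d})\gg d.$$

For real $x\in\mathcal X_K$, Lemma 5 shows that $\sum_i1_{\rho_i>\theta}h_i(x)$ has mean $nBH/(2\pi\sqrt d)$ and variance at most $CnB$. After division by $nB/(2\pi\sqrt d)$, it differs from $G_0(\theta^2,x)$ by $o(1)$ in probability.

The latter has the sign of $C_te\cdot x$, and the probability that it lies in $[-\gamma,\gamma]$ tends to zero with $\gamma$, uniformly in $d$. The vote therefore has error $\mathsf R(t)+o(1)$. Let $\delta\to0$. ∎

## Appendix F. Perceptron merging

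Following [1], we can average in parameter space. Put

$$m_l=\frac1n\sum_ig_l(\rho_i)\,v_i.$$

In the original coordinates this is a weighted average of the $w_i$, so computing it requires no knowledge of $\Sigma$.

**Proposition 6.** *If $j\ge1$ and $n\gg d^{2j-1}$, some linear combination of $m_1,\dots,m_j$, with deterministic coefficients, is a perceptron of expected error at most $\mathsf{CG}_j+o(1)$.*

*Proof.* As in Appendix C, we may assume regularity. Set $V(\eta)=C_te/\sqrt q$. Theorem 1 and (11) give

$$\mathbb E[v\,1_{\rho>\theta}]=\frac{BV}{2\sqrt{2\pi}}.$$

Differentiating,

$$\mathbb E[v\mid\rho=\theta]\,p(\theta)=\frac{\theta\,d\,\lambda B}{\sqrt{2\pi}}\,\tilde V,\qquad\tilde V=V-\frac{V'}{d\lambda}.$$

The calculation leading to (14) now yields, in Euclidean norm,

$$\mathbb Em_l=\sqrt{\pi/2}\,\sum_{i<j}W_{li}\,d^{-i}\,\tilde V_i+O(d^{-j}),$$

where the Taylor coefficients at zero satisfy $\tilde V_i=V_i+O(1/d)$. Also $\mathbb E|m_l-\mathbb Em_l|^2\le Cd/n$.

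Inverting $W$ recovers each $V_i$, $i<j$, with root mean square error $O(1/d+d^{\,i+1/2}n^{-1/2})=o(1)$. Like the $b_i$, the vectors $V_0,\dots,V_{j-1}$ are related to $Se,\dots,S^je$ by a bounded triangular matrix with bounded inverse. A bounded combination of their estimates therefore differs from $P_je$ by $o(1)$ in probability. Since $|P_je|\ge1/\kappa$, its error is $\mathsf{CG}_j+o(1)$. ∎
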